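\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Wt}{W_{true}}
\newcommand{\Wo}{\widetilde{W}_{obs}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\dmax}{\widetilde{d}_{max}}
\newcommand{\dabs}{\widetilde{d}_{abs}}

\title{Risk bounds for spectral network denoising\\ through one projection and one moment count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a network is recorded with false and missing edges, and is then estimated from the leading eigenpairs of its debiased adjacency matrix. How accurate is the estimate, and how little is needed to prove it? The main theorem of Balachandran, Airoldi and Kolaczyk (2013) addresses the first question. We address the second with a short, self-contained proof, built from Pythagoras' theorem and a count of set partitions. The same count controls the degrees and the spectrum, and no concentration inequality is used. We obtain a smaller constant in the finite-sample bound and remove the maximum-degree term from the rate. One intermediate inequality in the original statement is false as printed. We give a counterexample and a corrected form, and prove all the other assertions, including those that were derived from it.
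\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Networks in genomics and neuroscience are usually inferred from measurements, so some of their edges are spurious and others are missing. Any summary computed from such a network inherits these errors. \citet{BAK}, hereafter BAK, proposed to reduce them by debiasing the observed adjacency matrix and keeping only its $s$ leading eigenpairs. Their main result, Theorem~3 of that paper, bounds the risk of this estimator. For a power law network with $n$ vertices and maximum degree $\delta$, observed with independent noise, it states that the rank-one estimator has mean-square error
\[
O\left(\left(\frac{\delta}{n}\right)^2+\frac{\log n}{n}\right)
\]
relative to that of the debiased data.

Their proof passes through the risk of an oracle estimator, a majorization inequality, an expansion in the angles between two eigenbases, Gershgorin's theorem, and a Chernoff bound for the degrees. The Gershgorin step is not valid, because it is applied to signed row sums. What has to take its place is a bound on the operator norm of the noise.

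We know of no other published proof of the theorem, but one can be assembled from the literature. Deterministic inequalities reduce the error of a spectral truncation to the norm of the noise \citep{AM,Chatterjee}. If $\Delta$ is the largest expected degree and is at least of order $\log n$, that norm is $O(\sqrt{\Delta\log n})$ by \citet{Oliveira} and \citet{CR}. These results rest on matrix concentration, and so on the Golden--Thompson inequality or Lieb's concavity theorem. The more elementary route of \citet{Tropp} uses symmetrization and a matrix Khintchine inequality. Sharper bounds require an enumeration of walks \citep{FK,Vu,LP} or a comparison with Gaussian matrices \citep{BvH}. The usual net argument \citep[Section~2.3]{Tao} is short and gives $O(\sqrt n)$. That suffices for the rate, but not for the finite-sample bounds, in which $\Delta$ may be as small as $\log n$.

The contribution of this paper is a proof that needs none of these tools. It has two lemmas, both proved in full. The first is Pythagoras' theorem, and does all the work of comparing eigenbases. The second bounds the row sums and the norm of the noise by a single computation, whose only combinatorial input is the number of maps between two finite sets.

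Section~\ref{sec:background} sets up the model and describes the two ideas and their origins. Section~\ref{sec:main} states the theorem and matches it, clause by clause, with that of BAK. Section~\ref{sec:examples} shows by exact calculation that one of their clauses has to be corrected. The proof is in Appendix~\ref{app}.

\section{Background and approach}
\label{sec:background}

\subsection{Background and notation}

Let $\Wt$ be the adjacency matrix of a fixed simple undirected graph with $n\ge2$ vertices, $m$ edges, and ordered degrees $\delta=\bar d(1)\ge\dots\ge\bar d(n)$. We observe the adjacency matrix $W_{obs}$ of a random simple graph on the same vertices, in which
\begin{enumerate}
\item each true edge is missing with probability $p$;
\item each true non-edge is present with probability $q$.
\end{enumerate}
The noise is called independent if these errors are independent over unordered pairs of vertices. This is assumed only where stated.

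Put $\kappa=1-(p+q)$, assumed nonzero, and let $W_{K_n}$ be the adjacency matrix of the complete graph. Since $\E W_{obs}=\kappa\Wt+qW_{K_n}$, the debiased observation satisfies
\begin{equation}
\label{eq:model}
\Wo:=\frac{W_{obs}-qW_{K_n}}{\kappa}=\Wt+\frac{N}{\kappa},
\qquad N:=W_{obs}-\E W_{obs}.
\end{equation}
We write
\[
\dmax=\max_i\sum_j\Wo(i,j),\qquad
\dabs=\max_i\sum_j\bigl|\Wo(i,j)\bigr|,
\]
and
\[
\Delta=\delta(1-p)+q(n-1-\delta)=\kappa\delta+q(n-1).
\]
When $\kappa>0$, the number $\Delta$ is the largest expected degree of the observed graph.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and risk is measured by $d(A,B)=(\E\|A-B\|_F^2)^{1/2}$. Logarithms are natural. For symmetric $A$, reading the eigenvalue equation at a coordinate of largest modulus gives
\begin{equation}
\label{eq:rowsum}
\|A\|\le\max_i\sum_j|A(i,j)|.
\end{equation}
In particular, $\|\Wt\|\le\delta$.

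\subsection{Approach by projection and moments}

For orthonormal vectors $u_1,\dots,u_s$, the map
\begin{equation}
\label{eq:P}
P_u(X)=\sum_{i=1}^s\langle u_i,Xu_i\rangle\,u_iu_i^T
\end{equation}
is an orthogonal projection on the space of matrices. BAK use the resulting bias--variance decomposition when the $u_i$ are the true eigenvectors. The decomposition holds for every realization of the noise, however, so both the basis and the target may depend on the data. One choice compares the empirical estimator with the oracle, and is a coordinate-free form of BAK's calculation with angles. Another compares it directly with $\Wt$, which makes the risk of the oracle unnecessary.

For the noise we use the trace method of \citet{Wigner} and \citet{FK}. Bounding each term by a product of variances and summing these out one at a time is standard; see \citet[Section~2]{LP} and \citet[Lemma~2.5]{BvH}. It is also known that a crude count of walks costs only logarithmic factors \citep[Section~2.3]{Tao}. The two papers just cited classify walks by their repeated vertices, and must then control the shapes that can occur. We record only which steps use the same edge, as in the classical expansion of the moments of a scalar sum, and we allow every partition of the steps. A diagonal entry of a matrix power then looks exactly like a power of a row sum. The resulting series is summed using $\Delta\ge\log n$, which is already a hypothesis of BAK's theorem.

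\section{Main results}
\label{sec:main}

Let $\{\phi_i,\mu_i\}_{i=1}^n$ and $\{\psi_i,\lambda_i\}_{i=1}^n$ be orthonormal eigensystems of $\Wo$ and $\Wt$. Each is listed in decreasing order of squared eigenvalue, with ties resolved by any fixed rule. For $1\le s\le n$, the empirical and ideal estimators are
\[
\Wh_s=P_\phi(\Wo)=\sum_{i=1}^s\mu_i\phi_i\phi_i^T,
\qquad
\Wh_{ideal,s}=P_\psi(\Wo).
\]

\subsection{Performance of the empirical estimator}

\begin{theorem}
\label{thm}
The following hold for $1\le s\le n$.
\begin{enumerate}

\item (Spectral Moment Bounds for Arbitrary Noise)
\begin{align}
d(\Wh_s,\Wh_{ideal,s})^2&\le2\sum_{i=1}^s\E[\mu_i^2]\le2s\,\E\bigl[\dabs^{\,2}\bigr],
\label{eq:ideal}\\
d(\Wh_s,\Wt)^2&\le2m+s\,\kappa^{-2}\,\E\|N\|^2.
\label{eq:true}
\end{align}

\item (Degree and Eigenvalue Bounds for Independent Noise)
Suppose that the noise is independent, $p+q<1$ and $\log n\le\Delta$. Put
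\[
\varepsilon=\frac{2\sqrt e}{1-(p+q)}\sqrt{\Delta\log n}.
\]
Then
\begin{equation}
\label{eq:degree}
\E\bigl[\dmax^{\,2}\bigr]\le(\delta+\varepsilon)^2,
\qquad
\E[\mu_1^2]\le(\delta+\varepsilon)^2,
\end{equation}
and
\begin{equation}
\label{eq:finite}
d(\Wh_s,\Wh_{ideal,s})^2\le2s(\delta+\varepsilon)^2,
\qquad
d(\Wh_s,\Wt)^2\le2m+s\varepsilon^2.
\end{equation}

\item (Choice of Rank)
Under the hypotheses of part 2, fix $B\ge(\delta+\varepsilon)^2$ and $\sigma\ge0$, and put $T_s=s\sigma/\kappa^2+\sum_{j>s}\bar d(j)$. Then
\begin{equation}
\label{eq:combined}
d(\Wh_s,\Wt)\le\sqrt{2sB}+\sqrt{T_s}\le\sqrt{4sB+2T_s},
\end{equation}
and each of these two bounds is smallest at $s=1$.

\item (Relative Error for Power Law Networks)
Suppose that the noise is independent and that $q$ stays bounded away from $0$ and $1$ as $n\to\infty$. Suppose that, for fixed $c>0$ and $\gamma>2$, the fraction of vertices of each degree $x\ge1$ is at most $cx^{-\gamma}$. Then
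\begin{equation}
\label{eq:rate}
\frac{d(\Wh_s,\Wt)^2}{d(\Wo,\Wt)^2}=O\left(\frac{s\log n}{n}\right).
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app} contains the proof.

\subsection{Comparison with the original statement}

Theorem~3 of BAK has three parts, which correspond to Theorem~\ref{thm} as follows.

\begin{enumerate}

\item (Spectral Moments) Their first part is \eqref{eq:ideal} with $\dmax$ in place of $\dabs$. Its first inequality is thus proved as stated. Its second,
\begin{equation}
\label{eq:false}
2\sum_{i=1}^s\E[\mu_i^2]\le2s\,\E\bigl[\dmax^{\,2}\bigr],
\end{equation}
is false (Section~\ref{sec:examples}), and it is the only assertion that we do not prove. Inserting absolute values corrects it but does not rescue the original argument, since $\dabs\ge(n-1)\min\{q,1-q\}$. The bound that \eqref{eq:false} was meant to deliver is the second inequality of \eqref{eq:degree}, which we prove directly.

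\item (Maximum Degree) Their second part has the same hypotheses as ours, and bounds $\E[\dmax^{\,2}]$ by
\[
B_0=\left(\delta+\frac{1+\sqrt7}{\kappa}\sqrt{\Delta\log n}\right)^2
+\left(\frac{\max\{q,1-q\}}{\kappa}\right)^2.
\]
This follows from \eqref{eq:degree}, because $2\sqrt e<3.3<1+\sqrt7$.

\item (Rank and Rate) Their third part begins with the claim that a combined error bound is minimized at $s=1$. That bound is \eqref{eq:combined}, with $B=B_0$ and with $\sigma$ the spectral radius of the noise covariance. Their statement refers to its first form and their proof uses the second, so we cover both. Their rate follows from \eqref{eq:rate} with $s=1$, and neither the term $(\delta/n)^2$ nor a growth condition on $\delta$ is needed. Our condition on $q$ spells out their assumption ``$p,q\sim O(1)$'', which their proof uses to make the denominator of order $n^2$.

\end{enumerate}

\section{Numerical examples}
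\label{sec:examples}

In both examples $\Wt=0$ and $s=1$. We take $p=0$; any other $p<1-q$ only rescales $\Wo$.

\subsection{Independent noise on three vertices}

Let $n=3$ and $q=2/3$, with independent noise. Then $\Delta=4/3>\log3$, so all hypotheses of part 2 hold. An off-diagonal entry of $\Wo$ equals $1$ if the edge is observed and $-2$ otherwise. There are four cases.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Observed edges & Probability & Eigenvalues & Largest row sum\\
\hline
$0$ & $1/27$ & $-4,\ 2,\ 2$ & $-4$\\
$1$ & $6/27$ & $(1\pm\sqrt{33})/2,\ -1$ & $-1$\\
$2$ & $12/27$ & $-1\pm\sqrt3,\ 2$ & $2$\\
$3$ & $8/27$ & $2,\ -1,\ -1$ & $2$\\
\hline
\end{tabular}
\end{center}

Hence
\[
\E[\mu_1^2]=\frac{147+3\sqrt{33}+24\sqrt3}{27}>\frac{205}{27},
\qquad
\E\bigl[\dmax^{\,2}\bigr]=\frac{102}{27},
\]
and \eqref{eq:false} fails. We may take $\psi_1$ to be a coordinate vector, so that $\Wh_{ideal,1}=0$. Then $d(\Wh_1,\Wh_{ideal,1})^2=\E[\mu_1^2]>2\E[\dmax^{\,2}]$, so the inequality between the two ends of BAK's chain fails as well.

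\subsection{Dependent noise on five vertices}

Let the observed graph be a fixed $5$-cycle or its complement, each with probability $1/2$, so that $q=1/2$. Every row of $\Wo$ has two entries $1$ and two entries $-1$. All row sums vanish, while $\mu_1\ne0$. For general noise, therefore, \eqref{eq:false} cannot be repaired by a constant factor, or by taking absolute values after summing the rows.

\section{Concluding Remarks}

The risk bounds for spectral denoising follow from one projection inequality and one moment estimate. Three comments on their scope may be useful.

First, the proof only takes expectations of products of $2\lceil\log n\rceil$ entries of $N$. Theorem~\ref{thm} therefore holds, with the same constants, if independence is weakened to $2\lceil\log n\rceil$-wise independence. Like BAK, we treat $p$ and $q$ as known; see \citet{CKY} for the difficulties that arise otherwise.

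Second, we do not claim that the rate is optimal. Inserting the known bound $\E\|N\|^2=O(n)$ \citep[Section~2.3]{Tao} into \eqref{eq:true} removes the logarithm from \eqref{eq:rate}.

Third, the proof shows where the gain over the raw data comes from. The power law enters only through $m=O(n)$, and for such networks even the zero matrix has relative mean-square error $O(1/n)$. The rate says that truncation discards most of the noise. It does not by itself say that $\Wh_1$ recovers the structure of the network.

\appendix

\section{Proof of Theorem \ref{thm}}
\label{app}

\subsection{Proof of part 1}

\begin{lemma}
\label{lem:proj}
For orthonormal $u_1,\dots,u_s$ and symmetric matrices $X$ and $Y$,
\[
\|P_u(X)-Y\|_F^2\le s\|X-Y\|^2+\|Y\|_F^2.
\]
\end{lemma}

\begin{proof}
The matrices $u_iu_i^T$ are orthonormal in the Frobenius inner product, and $P_u$ is the orthogonal projection onto their span. By Pythagoras' theorem,
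\[
\|P_u(X)-Y\|_F^2=\sum_{i=1}^s\langle u_i,(X-Y)u_i\rangle^2+\|Y-P_u(Y)\|_F^2
\le s\|X-Y\|^2+\|Y\|_F^2.\qedhere
\]
\end{proof}

Apply the lemma to $X=\Wo$, first with $(u,Y)=(\psi,\Wh_s)$ and then with $(u,Y)=(\phi,\Wt)$. With the convention $\mu_{n+1}=0$, this gives
\begin{align*}
\|\Wh_{ideal,s}-\Wh_s\|_F^2&\le s\mu_{s+1}^2+\sum_{i=1}^s\mu_i^2\le2\sum_{i=1}^s\mu_i^2,\\
\|\Wh_s-\Wt\|_F^2&\le s\,\kappa^{-2}\|N\|^2+2m.
\end{align*}
Also $|\mu_i|\le\dabs$ by \eqref{eq:rowsum}. Taking expectations proves \eqref{eq:ideal} and \eqref{eq:true}.\hfill$\square$

\subsection{Proof of part 2}

Let $R$ be the diagonal matrix of row sums of $N$, so that $\|R\|=\max_i|\sum_jN(i,j)|$.

\begin{lemma}
\label{lem:moment}
Suppose that the noise is independent, that $D\ge\log n$, and that $\sum_j\E[N(i,j)^2]\le D$ for every $i$. Then, for both $M=N$ and $M=R$,
\[
\E\|M\|^2\le4eD\log n.
\]
\end{lemma}

\begin{proof}
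Put $L=\log n$ and $k=\lceil L\rceil$. Since $n\ge2$, we have $L\le k\le2L$. For a pair $f=\{x,y\}$ of distinct vertices, write $N_f=N(x,y)$. These variables are independent and centered, and $|N_f|\le1$.

Fix a vertex $i$. The entry $M^{2k}(i,i)$ is the sum of the products $N_{f_1}\cdots N_{f_{2k}}$ over a set of sequences of pairs. For $M=N$ these are the closed walks from $i$ in the complete graph, and for $M=R$ they are all sequences of pairs containing $i$. In both cases,
\begin{equation}
\label{eq:key}
f_t\ \text{contains a vertex determined by}\ f_1,\dots,f_{t-1},
\end{equation}
namely the current position of the walk, or $i$ itself.

A product has mean zero if some pair occurs in it exactly once. Every other product involves $r\le k$ distinct pairs, say $h_1,\dots,h_r$ in order of first appearance. Since each occurs at least twice and $|N_f|\le1$, its mean is at most $\prod_{a=1}^r\E[N_{h_a}^2]$.

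Group these products by the partition of $\{1,\dots,2k\}$ into the blocks $\{t:f_t=h_a\}$. Once the partition is fixed, $h_1,\dots,h_r$ determine the sequence, and by \eqref{eq:key} each $h_a$ contains a vertex determined by $h_1,\dots,h_{a-1}$. Summing over $h_r$, then over $h_{r-1}$, and so on, shows that the partition contributes at most $D^r$.

There are at most $k^{2k}/r!$ partitions with $r$ blocks, because numbering their blocks in all $r!$ ways produces distinct maps from $\{1,\dots,2k\}$ to $\{1,\dots,k\}$. Summing over $i$ and using $D\ge L$ and $n=e^L$, we get
\[
\E\|M\|^{2k}\le\E\operatorname{tr}M^{2k}
\le nk^{2k}\sum_{r=1}^k\frac{D^r}{r!}
\le nk^{2k}\Bigl(\frac DL\Bigr)^k\sum_{r=1}^k\frac{L^r}{r!}
\le e^{2L}k^{2k}\Bigl(\frac DL\Bigr)^k.
\]
By Jensen's inequality, $\E\|M\|^2\le(ke^{L/k})^2D/L$. The function $t\mapsto te^{L/t}$ increases on $[L,2L]$, so $ke^{L/k}\le2L\sqrt e$, and the lemma follows.
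\end{proof}

The variance of a Bernoulli variable is at most its mean, so
\[
\sum_j\E[N(i,j)^2]\le\sum_j\E W_{obs}(i,j)\le\Delta.
\]
Lemma~\ref{lem:moment} with $D=\Delta$ shows that $\|N\|/\kappa$ and $\|R\|/\kappa$ both have second moment at most $\varepsilon^2$. By \eqref{eq:model},
\[
|\dmax|\le\delta+\|R\|/\kappa,
\qquad
|\mu_1|\le\delta+\|N\|/\kappa.
\]
The triangle inequality in $L^2$ gives \eqref{eq:degree}, and part 1 then gives \eqref{eq:finite}.\hfill$\square$

\subsection{Proof of part 3}

We have $2m\le s\delta+T_s$, and $\delta+\varepsilon^2\le B$ because $\delta$ is an integer. So \eqref{eq:finite} gives $d(\Wh_s,\Wt)^2\le sB+T_s$, which implies the first inequality of \eqref{eq:combined}. The second is $a+b\le\sqrt{2a^2+2b^2}$.

Now let $s\ge2$. Then $T_1-T_s\le(s-1)\delta$. Also $B\ge4\delta\varepsilon\ge4\delta$, since $\varepsilon\ge2\sqrt e\log2>1$. These two facts give $4sB+2T_s\ge4B+2T_1$. Since $s-1\le8(\sqrt s-1)^2$, they also give
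\[
\sqrt{T_1}-\sqrt{T_s}\le\sqrt{(s-1)\delta}\le\sqrt{8\delta}\,(\sqrt s-1)\le\sqrt{2sB}-\sqrt{2B}.
\]
Thus both bounds are smallest at $s=1$.\hfill$\square$

\subsection{Proof of part 4}

Since $\gamma>2$, we have $2m\le cn\sum_{x\ge1}x^{1-\gamma}=O(n)$. Counting only the non-edges,
\[
\kappa^2\,d(\Wo,\Wt)^2=\E\|N\|_F^2\ge q(1-q)\,[n(n-1)-2m].
\]
Lemma~\ref{lem:moment} applies with $D=n$. Together with \eqref{eq:true} and $\kappa^2\le1$, it yields
\[
\frac{d(\Wh_s,\Wt)^2}{d(\Wo,\Wt)^2}
\le\frac{2m+4e\,s\,n\log n}{q(1-q)\,[n(n-1)-2m]}
=O\left(\frac{s\log n}{n}\right).
\]
This is \eqref{eq:rate}.\hfill$\square$

\end{document}
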